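# How Far Can Covariate Adjustment Move an Incremental Causal Effect of Time to Treatment?

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental causal effect of time to treatment is the mean outcome when the hazard of starting treatment is multiplied by $\theta$. It needs no positivity, but it depends on which covariates the hazard is conditioned on. We ask how far it can move in total, and how often it can change sign, as covariates are added one after another. For hazards bounded by $B$, we find the worst-case total movement over all distributions and any number of covariates. With baseline covariates, it has order $\sqrt{\log B}$ if the intervention speeds treatment up and $B^{1-\theta}$ if it slows treatment down. With time-varying covariates, these become $\log B$ and $e^{\Theta(B)}$. Without a bound on the hazard, baseline covariates can reverse an effect of a given size only a bounded number of times, and we give the best constant for $\theta>1/2$. Time-varying covariates can reverse it forever.

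## 1 Introduction

Consider the rheumatoid arthritis study of Ying, Zhao and Xu (2025). Adjusting for eleven baseline covariates, they estimate the mean number of tender joints if the hazard of starting methotrexate were multiplied by a factor $\theta$ between $0.2$ and $5$. Suppose that a second analyst adds a twelfth covariate, a third adds laboratory values recorded during follow-up, and so on. Each analyst reports a different number, even with unlimited data. Must these numbers settle down, or can Simpson's paradox recur at every step?

The question is especially relevant to incremental effects. Overlap becomes hard to maintain as covariates accumulate (D'Amour et al., 2021), and incremental effects are attractive because they remain identified without it. They therefore invite large adjustment sets, and one would like to know how they behave as the sets grow.

We study the *total movement*, the sum of the absolute changes in the effect along a nested sequence of adjustment sets. It bounds both the number of large changes and the number of large sign reversals. We determine its worst-case order, which depends strongly on the direction of the intervention and on whether the covariates vary over time. For interventions that speed treatment up, possibly by a factor depending on time and covariates, we also bound it by the gain in expected log-likelihood of the treatment model.

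Section 1.1 explains why the usual argument for stability does not apply, and Section 2 discusses earlier work. Section 3 defines the estimand and states the results. Section 4 gives two examples with time-varying covariates, and Section 5 concludes. The remaining proofs are in the appendix.

### 1.1 Dependence on the adjustment set

Adding a covariate can change an incremental effect in two ways. It can change the confounding bias. It can also change the intervention, because raising survival functions to the power $\theta$ does not commute with averaging them. The second mechanism operates even when every adjustment set is valid.

For an intervention fixed in advance, and under positivity, the inverse probability weights form a martingale as baseline covariates are added. By Cauchy–Schwarz, the total movement is then at most the standard deviation of the outcome times that of the last weight. A version of this argument covers multiplication of the odds of a binary treatment $A$ by $\delta$ (Kennedy, 2019). There the weight is $\delta^A/\{1+(\delta-1)\pi\}$, with $\pi$ the propensity score, and $1/\{1+(\delta-1)\pi\}$ is a bounded martingale under the law tilted by $\delta^A$.

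Hazard interventions are different. Without censoring, their weight has the same distribution for every adjustment set, so it cannot be a nonconstant martingale. We will see that their total movement has no universal bound.

## 2 Related Work

Ying et al. (2025) introduced the estimand and its weighting formula. Zhao, Ying and Xu (2026) derived its efficient influence function and uniform confidence bands. Both fix one set of baseline covariates. With time-varying covariates, the weight is the likelihood ratio used in continuous-time marginal structural models (Røysland, 2011). Martinussen, Knudsen and Rytgaard (2026) point out that intervening on an observed intensity can differ from intervening on the underlying one. Sensitivity analyses for stochastic interventions (Levis et al., 2024; Shen, Bacak and Kennedy, 2026) bound the consequences of unmeasured confounding under a sensitivity model. Here we study a whole sequence of adjustments and use no such model.

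Greenland, Robins and Pearl (1999) distinguish confounding from noncollapsibility. Pearl (2014) describes a causal model in which successive covariates reverse an association repeatedly. The martingale property in Section 1.1 underlies the omitted variable bounds of Chernozhukov et al. (2021). Tracking an estimate as covariates enter is the basis of change-in-estimate selection (Mickey and Greenland, 1989; Loh and Vansteelandt, 2021). We know of no published bounds on the movement of hazard-multiplying effects along such a sequence.

Several ideas in the proofs are borrowed. Theorem 1 combines a Duhamel formula with an energy estimate in the style of backward stochastic differential equations (El Karoui, Peng and Quenez, 1997). The baseline upper bounds use devices from Garsia (1973), including his proof of Fefferman's inequality. One lower bound uses the exponential autoregression of Gaver and Lewis (1980).

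## 3 Proposed Approach

### 3.1 Estimand and total movement

Rescale time so that the outcome $Y$ is measured at time $1$. Let $T$ be the time to treatment and $\Delta=\mathbb 1(T<1)$. The adjustment sets are filtrations $\mathbb F^0\subset\dots\subset\mathbb F^N$ on $[0,1]$, satisfying the usual conditions. The history $\mathcal F^p_t$ contains treatment status and the covariates used by analyst $p$ up to time $t$. We speak of *baseline covariates* if $\mathbb F^p$ is generated by treatment status and by $\mathcal G_p=\sigma(L_0,\dots,L_p)$, all observed at time $0$. Each $L_p$ may be a vector.

**Assumption 1 (Bounded hazard).** The process $\mathbb 1(T\le t)$ has an $\mathbb F^N$-predictable intensity $\lambda_N(t)\le B$, where $B\ge1$.

In the original time units, $B$ is the hazard bound times the length of follow-up. Hazards may be zero. By the innovation theorem (Brémaud, 1981), the $\mathbb F^p$-intensity $\lambda_p$ is the predictable projection of $\lambda_N$. Thus $\lambda_p\le B$, we may take $\lambda_p(t)=0$ for $t>T$, and
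$$
E\int_0^1 h\,(\lambda_p-\lambda_{p-1})\,dt=0\quad\text{for all bounded }\mathbb F^{p-1}\text{-predictable }h. \tag{1}
$$

Let $\theta(t)>0$ be bounded and $\mathbb F^0$-predictable, and put $\kappa=\theta-1$. Analyst $p$ uses the weight and the functional
$$
W_p=\theta(T)^\Delta\exp\Big\{-\int_0^1\kappa\lambda_p\,dt\Big\},\qquad \psi_p=E(W_pY).
$$
Under consistency and no unmeasured confounding given the $p$th set, $\psi_p$ is the incremental causal effect. Otherwise it is what that analyst would report with unlimited data. Our results hold in either case. The total movement is
$$
D=\sum_{p=1}^N|\psi_p-\psi_{p-1}|.
$$

### 3.2 Movement under a bounded hazard

Define
$$
\mathcal I=E\int_0^1(\lambda_N\log\lambda_N-\lambda_0\log\lambda_0)\,dt .
$$
This is the gain in expected log-likelihood of the treatment model from the first adjustment set to the last. Since $E\int\lambda_N\,dt\le1$ and $x\log x\ge-1$, we have $\mathcal I\le1+\log B$.

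**Theorem 1 (Information Bound).** *Suppose Assumption 1 holds, $0\le Y\le1$ and $|\theta(t)-1|\le\bar\kappa$. If $\theta(t)\ge1$ throughout, then*
$$
D\le\bar\kappa\,\big(10\,\mathcal I+4\sqrt{\mathcal I}\big).
$$
*Without the restriction $\theta(t)\ge1$, the bound holds with an extra factor $e^{2\bar\kappa B}$.*

The bound does not involve the number of covariates. From now on $\theta\ne1$ is a constant.

**Theorem 2 (Worst-Case Movement).** *The supremum of $D$ over all $N$, and all models satisfying Assumption 1 with $0\le Y\le1$, has the following order as $B\to\infty$.*

| | Speeding up, $\theta>1$ | Slowing down, $0<\theta<1$ |
|---|---|---|
| Baseline covariates | $\sqrt{\log B}$ | $B^{1-\theta}$ |
| Time-varying covariates | $\log B$ | $e^{\Theta(B)}$ |

*The first three entries are exact up to constant factors. The last means that the supremum lies between $e^{cB}$ and $e^{CB}$. All constants are positive and depend only on $\theta$.*

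The two directions of a single effect curve therefore behave very differently. An intervention that speeds treatment up has weights at most $\theta$, and it is stable even when the hazard is very large. An intervention that slows treatment down gives large weights to subjects who stayed untreated against the odds, and each new covariate can change who those subjects are.

### 3.3 Movement without a bound on the hazard

For baseline covariates we can drop Assumption 1 and allow ties. Let $\tilde T=T\wedge1$ and $\bar F_p(t)=P(\tilde T>t\mid\mathcal G_p)$. The intervention replaces $\bar F_p$ by $\bar F_p^{\,\theta}$. With an independent uniform variable $\xi$, define the conditional rank
$$
V_p=\bar F_p(\tilde T)+\xi\{\bar F_p(\tilde T-)-\bar F_p(\tilde T)\}.
$$
It is uniform and independent of $\mathcal G_p$ (Rüschendorf, 2009). Set $\psi_p=E(Y\theta V_p^{\theta-1})$. Integrating out $\xi$ shows that this agrees with Section 3.1 when a hazard exists. Write $e_p=\psi_p-E(Y)$ for the effect relative to current practice.

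**Theorem 3 (Reversals under Baseline Adjustment).**

*(a) Let $\theta>1/2$, $E(Y^2)<\infty$ and $\sigma_\theta=|\theta-1|/\sqrt{2\theta-1}$. Then*
$$
D\le\sqrt{4N-2}\;\sigma_\theta\,\mathrm{sd}(Y).
$$
*If $e_0,\dots,e_N$ alternate in sign, then*
$$
\min_p|e_p|\le\frac{\sigma_\theta\,\mathrm{sd}(Y)}{\sqrt{N+1}}.
$$
*Both constants are best possible for every $N\ge1$, even when there is no confounding.*

*(b) For $0\le Y\le1$, the supremum of $D$ as $N\to\infty$ has order $\sqrt N$ if $\theta>1/2$, order $\sqrt{N\log N}$ if $\theta=1/2$, and order $N^{1-\theta}$ if $\theta<1/2$.*

For example, if doubling the hazard has an effect of at least $0.3$ standard deviations under every adjustment set in a sequence, its sign can reverse at most twice.

The rates in (b) are $o(N)$ and apply to every subsequence of adjustment sets. Hence, for bounded outcomes, $\psi_p$ converges along any infinite sequence of baseline covariates.

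Part (a) also applies to an empirical distribution, where $\psi_p$ is the fully stratified estimator. Consider a forward search that adds covariates whenever they change this estimate by at least $\epsilon$ sample standard deviations of $Y$. In every data set, it stops after fewer than $4\sigma_\theta^2/\epsilon^2$ steps, however many candidates there are.

## 4 Examples

These two constructions give the lower bounds in the second row of Theorem 2.

### 4.1 An effect that reverses forever

Let $T^*$ be uniform on $[0,1)$, and let $C$ be independent and uniform on $\{-1,0,1\}$. Set $T=T^*$ if $C=0$ and $T=\infty$ otherwise, and let $Y=(1+C)/2$. Let $I_p$ be the dyadic interval of length $2^{-p}$ containing $T^*$. Signal $p$ fires at the midpoint of $I_p$ if $T^*$ lies in the left half of $I_p$ and $C=(-1)^p$. Otherwise it never fires. Analyst $p$ knows $I_p$ at baseline and observes signals $0,\dots,p$ as they occur. These histories are nested.

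For analyst $p$, the hazard vanishes outside $I_p$. Signals with index below $p$ cannot fire before $I_p$ ends, so they do not affect it. Given $I_p$, a mass $1/6$ is treated in the left half. A mass $1/6$ then receives signal $p$ and has no further hazard. Of the remaining mass $4/6$, a mass $1/6$ is treated in the right half. The hazard is at most $2^p$.

An untreated subject therefore has weight $(5/6)^{\theta-1}$ if signal $p$ fired, and $\{(5/6)(3/4)\}^{\theta-1}$ otherwise. Hence
$$
\psi_p-E(Y)=\tfrac12E(W_pC)=\frac{(-1)^p}{12}\Big\{(5/6)^{\theta-1}-(5/8)^{\theta-1}\Big\}.
$$
For every $\theta\ne1$, the sign alternates indefinitely while the size stays fixed. Theorem 3 thus has no analogue for time-varying covariates. Stopping at $N=\lfloor\log_2B\rfloor$ gives $D\ge c\log B$ under Assumption 1.

### 4.2 Exponential movement when treatment is slowed

Let $b=1-\theta>0$, $K=\lceil4/b\rceil$ and $q=1-e^{-1}$. Divide $[0,1)$ into $R=\lfloor B\rfloor$ equal rounds. Let $C_1,\dots,C_R$ be independent scores in $\{0,\dots,K\}$ with $P(C_j\ge k)=2^{-k}$. In round $j$, an untreated subject has hazard $R$ if $C_j=K$ and hazard zero otherwise.

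Index the analysts by $c\in\{0,\dots,K\}^R$, in lexicographic order. At the start of round $j$, analyst $c$ knows $C_1,\dots,C_{j-1}$ and learns $\min(C_j,k_j)$, where
$$
k_j=\begin{cases}K&\text{if }(C_1,\dots,C_{j-1})<(c_1,\dots,c_{j-1}),\\ c_j&\text{if these prefixes are equal},\\0&\text{otherwise.}\end{cases}
$$
For each subject, $k_j$ is nondecreasing in $c$, so the histories are nested. A subject known only to have $C_j\ge k$ is treated in round $j$ with probability $\pi_k=q2^{k-K}$.

Take a subject whose scores are all below $K$, and who is therefore never treated. The analyst with $c=(C_1,\dots,C_R)$ gives this subject the weight $\prod_j(1-\pi_{C_j})^{-b}$. The next analyst has $c_R=C_R+1$ and learns that the last round carries no risk, so the last factor disappears. Consequently
$$
E\max_p|W_p-W_{p-1}|\ge\{1-(1-\pi_0)^b\}\,\gamma^R,
$$
where
$$
\gamma=\sum_{k=0}^{K-1}2^{-k-1}(1-\pi_k)^{-b}\ge1-2^{-K}+bqK2^{-K-1}>1 .
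$$
By Lemma 1 in the appendix, some binary outcome has $D\ge c\gamma^{\lfloor B\rfloor}$, with $c>0$ depending only on $\theta$.

## 5 Conclusion

Incremental effects remain identified when positivity fails, but their stability under further adjustment depends on the intervention and on the covariates. In the worst case, accelerating treatment is far more stable than delaying it, and baseline adjustment is more stable than time-varying adjustment. These results concern movement only. A stable estimate can still be confounded.

Three questions remain. First, we have not determined the constant in the exponent of $e^{\Theta(B)}$. Second, for arbitrary measurable $\theta(t)\ge1$ and baseline covariates, Theorem 1 gives $\log B$, and we do not know whether $\sqrt{\log B}$ holds. Third, it would be useful to turn Theorem 1 into a finite-sample diagnostic based on fitted treatment models.

## A Proofs

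For a sequence $x_p$, write $dx_p=x_p-x_{p-1}$, $x_p^*=\max_{j\le p}|x_j|$ and $x^*=x_N^*$. For signs $\varepsilon_p\in\{-1,1\}$, let $\Sigma_\varepsilon=\sum_p\varepsilon_p\,dW_p$, so that $D=\max_\varepsilon E(Y\Sigma_\varepsilon)$. Constants $c,C>0$ depend at most on $\theta$ and may change from line to line.

Besides Doob's maximal inequality, we use two facts about a martingale $M$ with $M_0=0$.

- $EM^*$ and $E\{\sum(dM_p)^2\}^{1/2}$ are comparable up to universal constants (Davis, 1970).
- For $1<r<\infty$, $\|\sum\varepsilon_p\,dM_p\|_r\le C_r\|M_N\|_r$ (Burkholder, 1966).

**Lemma 1.** *For any law of treatment and covariates, some binary function $Y$ of these variables has $D\ge\frac14E\{\sum_p(dW_p)^2\}^{1/2}$.*

*Proof.* Since $E\Sigma_\varepsilon=0$, the choice $Y=\mathbb 1(\Sigma_\varepsilon>0)$ gives $D\ge\frac12E|\Sigma_\varepsilon|$. Average over independent random signs and apply Khintchine's inequality, $E|\sum\varepsilon_pa_p|\ge\frac12(\sum a_p^2)^{1/2}$. ∎

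### A.1 Proof of Theorem 1

Let $U_p(t)=\exp(-\int_0^t\kappa\lambda_p\,ds)$. The likelihood ratio process $W_p(t)=\theta(T)^{\mathbb 1(T\le t)}U_p(t)$ is a bounded positive $\mathbb F^p$-martingale with $W_p(1)=W_p$ almost surely. Take a càdlàg version of
$$
m_p(t)=E(YW_p\mid\mathcal F_t^p)/W_p(t)\in[0,1].
$$
Then $Em_p(0)=\psi_p$. Put $\ell_p=\lambda_p-\lambda_{p-1}$ and $\delta_p=m_p-m_{p-1}$. When applying (1), we may replace a càdlàg integrand by its left limit.

*Step 1: a difference formula.* The derivative of $U_{p-1}/U_p$ is $\kappa\ell_pU_{p-1}/U_p$. Therefore
$$
\frac{W_p}{U_p(t)}-\frac{W_{p-1}}{U_{p-1}(t)}=-\frac1{U_{p-1}(t)}\int_t^1\kappa(s)\ell_p(s)U_{p-1}(s)\frac{W_p}{U_p(s)}\,ds .
$$
Multiply by $Yg$, where $g$ is bounded, $\mathcal F_t^{p-1}$-measurable and zero on $\{T\le t\}$, and take expectations. The integrand vanishes for $s>T$. For $s<T$, conditioning on $\mathcal F^p_s$ replaces $YW_p/U_p(s)$ by $m_p(s)$. By (1), we may then subtract $m_{p-1}(s)$. This gives
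$$
E\{g\,\delta_p(t)\}=-E\Big\{\frac g{U_{p-1}(t)}\int_t^1\kappa\,\ell_p\,\delta_p\,U_{p-1}\,ds\Big\}. \tag{2}
$$

Set $M=1$ if $\theta(t)\ge1$ throughout, and $M=e^{\bar\kappa B}$ otherwise, so that $U_p\le M$. Define the finite quantities
$$
F=\sum_pE\!\int_0^1|\kappa\ell_p\delta_p|\,dt,\qquad
A=\sum_pE\!\int_0^1|\kappa|\lambda_p\delta_p^2\,dt,
$$
$$
H=\sum_pE\!\int_0^1|\kappa|\big(\sqrt{\lambda_p}-\sqrt{\lambda_{p-1}}\big)^2dt .
$$
Taking $t=0$ and $g=1$ in (2) shows that $D\le MF$.

*Step 2: an energy estimate.* Expand
$$
\lambda_pm_p^2-\lambda_{p-1}m_{p-1}^2=\lambda_p\delta_p^2+2\lambda_{p-1}m_{p-1}\delta_p+2m_{p-1}\ell_p\delta_p+m_{p-1}^2\ell_p .
$$
Multiply by $|\kappa|$, integrate over $t$, take expectations and sum over $p$. The left side telescopes and is at most $\bar\kappa$. The last term on the right vanishes by (1). For the second term, apply (2) with $g=|\kappa(t)|\lambda_{p-1}(t)m_{p-1}(t)$ and use Fubini's theorem:
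$$
E\int_0^1|\kappa|\lambda_{p-1}m_{p-1}\delta_p\,dt=-E\int_0^1\kappa\,\Gamma_p\,\ell_p\delta_p\,ds,
$$
where
$$
\Gamma_p(s)=\int_0^s|\kappa(t)|\lambda_{p-1}(t)m_{p-1}(t)\frac{U_{p-1}(s)}{U_{p-1}(t)}\,dt .
$$
If $\kappa\ge0$, then $0\le\Gamma_p\le1-U_{p-1}\le1$. In general, $0\le\Gamma_p\le e^{\bar\kappa B}-1$. In both cases $\big|\kappa\Gamma_p-|\kappa|m_{p-1}\big|\le M|\kappa|$. Hence
$$
A\le\bar\kappa+2MF. \tag{3}
$$

*Step 3: closing the estimate.* With $h_p=\sqrt{\lambda_p}-\sqrt{\lambda_{p-1}}$, we have $|\ell_p|\le2\sqrt{\lambda_p}|h_p|+h_p^2$. Using $|\delta_p|\le1$, Cauchy–Schwarz and (3),
$$
F\le2\sqrt{AH}+H\le2\sqrt{\bar\kappa H}+\tfrac12F+4MH+H .
$$
Thus $F\le10MH+4\sqrt{\bar\kappa H}$.

For $\phi(x)=x\log x$ and $y>0$, we have $(\sqrt x-\sqrt y)^2\le\phi(x)-\phi(y)-\phi'(y)(x-y)$. By (1), $\lambda_p=0$ almost everywhere on $\{\lambda_{p-1}=0\}$. Also by (1), after truncating $\phi'$, the linear term $\phi'(\lambda_{p-1})\ell_p$ has zero expected integral. Summing over $p$ gives $H\le\bar\kappa\mathcal I$. Therefore $D\le M^2\bar\kappa(10\mathcal I+4\sqrt{\mathcal I})$. ∎

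### A.2 Proof of Theorem 2

The second row follows from Theorem 1 and Section 4. We prove the first row.

In this subsection $\lambda_p(t)$ denotes the ordinary hazard given $\mathcal G_p$, without the at-risk indicator, and $S_p(t)=P(T>t\mid\mathcal G_p)\ge e^{-B}$. Let $P_t=P(\cdot\mid T>t)$, with expectation $E_t$. For bounded $\mathcal G_p$-measurable $\zeta$, Bayes' rule gives
$$
E_t(\zeta\mid\mathcal G_{p-1})=E\{\zeta S_p(t)\mid\mathcal G_{p-1}\}/S_{p-1}(t).
$$
It follows that $1/S_p(t)$ is a $P_t$-martingale in $p$, and so is $\lambda_p(t)$ for almost every $t$. Put
$$
U_p(t)=S_p(t)^{\theta-1},\qquad X(t)=\sum_p\varepsilon_p\,dU_p(t).
$$
Then $\Sigma_\varepsilon=\theta^\Delta X(T\wedge1)$.

**Lemma 2.** *Let $\lambda_p$ be a bounded nonnegative martingale and $U_p$ a submartingale in $[0,1]$. Define $X_p=\sum_{j\le p}\varepsilon_j\,dU_j$ and $G_p=\sum_{j\le p}\varepsilon_j\,d(\lambda U)_j$. Then $E(X_NG_N)\ge-C\,E\lambda^*$ for a universal constant $C$.*

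*Proof.* Let $a_p\ge0$ be the conditional mean of $dU_p$ given the past. For any bounded, nonnegative, nondecreasing adapted sequence $\zeta_p$,
$$
E\sum\zeta_{p-1}a_p\le E\zeta_N,\qquad E\sum\zeta_{p-1}(dU_p)^2\le E\zeta_N. \tag{4}
$$
Indeed, summation by parts gives $\sum\zeta_{p-1}dU_p\le\zeta_N$. The same holds for $U^2$, and $d(U^2)_p=(dU_p)^2+2U_{p-1}dU_p$.

Let $s_p=\{\sum_{j\le p}(d\lambda_j)^2\}^{1/2}$. Then $\sum(d\lambda_p)^2/s_p\le2s_N$, with $0/0=0$. By (4) and $|dU_p|\le1$, we have $E\sum s_p(dU_p)^2\le2Es_N$. Cauchy–Schwarz and Davis's inequality yield
$$
E\sum|d\lambda_p\,dU_p|\le2Es_N\le CE\lambda^*. \tag{5}
$$

Next write
$$
\varepsilon_p\,dG_p=U_{p-1}d\lambda_p+\lambda_{p-1}(dU_p-a_p)+\lambda_{p-1}a_p+d\lambda_p\,dU_p .
$$
The first two terms are martingale differences. Their square functions are at most $s_N$ and $\{\lambda^*\sum\lambda^*_{p-1}(dU_p-a_p)^2\}^{1/2}$, respectively. The latter has mean at most $E\lambda^*$, by Cauchy–Schwarz and (4). The absolute sums of the last two terms are controlled by (4) and (5). Davis's inequality now gives $EG^*\le CE\lambda^*$.

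Finally, $X_NG_N=\sum X_p\,dG_p+\sum G_{p-1}dX_p$. By (4), the second sum has mean at least $-EG^*$. For the first sum, use $dG_p=\varepsilon_pU_{p-1}d\lambda_p+\lambda_p\,dX_p$ and the martingale property of $\lambda$:
$$
E\sum X_p\,dG_p=E\sum U_{p-1}\,d\lambda_p\,dU_p+E\Big(\lambda_N\sum X_p\,dX_p\Big).
$$
The last term is nonnegative, because $2\sum X_p\,dX_p=X_N^2+\sum(dX_p)^2$. Apply (5) to the other term. ∎

**Upper bound for $\theta>1$.** Under $P_t$, $U_p(t)$ is a convex function of the martingale $1/S_p(t)$, so it is a submartingale in $[0,1]$. Also $X(0)=0$ and $X'(t)=-(\theta-1)G_N(t)$, where $G_N(t)$ is formed from $\lambda_p(t)$ and $U_p(t)$ as in Lemma 2. Hence
$$
E\,X(T\wedge1)^2=2\int_0^1P(T>t)\,E_t\{X(t)X'(t)\}\,dt\le C\int_0^1P(T>t)\,E_t\lambda^*(t)\,dt .
$$
Doob's inequality gives $P_t\{\lambda^*(t)>x\}\le E_t\lambda_N(t)/x$, so $E_t\lambda^*(t)\le1+E_t\lambda_N(t)\log B$. Moreover $\int_0^1P(T>t)E_t\lambda_N(t)\,dt=P(T<1)$. Therefore $D\le\theta\max_\varepsilon\|X(T\wedge1)\|_2\le C\sqrt{1+\log B}$.

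**Upper bound for $\theta<1$.** Let $b=1-\theta$ and $r=2/b$. Fix $t$, and take norms under $P_t$. The martingale $1/S_p(t)$ has mean $1/P(T>t)$, so
$$
P_t(U^*>y)\le y^{-1/b}/P(T>t). \tag{6}
$$
For $x>0$, the sequence $\tilde U_p=U_p(t)\wedge x$ is a nonnegative supermartingale. Write $\tilde U_p=\tilde U_0+M_p-A_p$, with $M$ a martingale, $A$ predictable and nondecreasing, and $M_0=A_0=0$. Summation by parts gives
$$
E_tA_N^r\le rE_t\sum A_p^{r-1}dA_p=-rE_t\sum A_p^{r-1}d\tilde U_p\le rE_t(\tilde U^*A_N^{r-1}).
$$
By Hölder's inequality, $\|A_N\|_r\le r\|\tilde U^*\|_r$, and hence $\|M_N\|_r\le(1+r)\|\tilde U^*\|_r$. Burkholder's inequality and (6) give
$$
E_t\Big|\sum\varepsilon_p\,d\tilde U_p\Big|^r\le C\,E_t(\tilde U^*)^r\le Cx^{r-1/b}/P(T>t).
$$
On $\{U^*\le x\}$, the sum on the left equals $X(t)$. Markov's inequality and (6) therefore imply
$$
P\{T>t,\ |X(t)|>x\}\le Cx^{-1/b}.
$$
Integrate against the hazard $\lambda_N\le B$, and add the subjects still untreated at time $1$:
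$$
P\{|X(T\wedge1)|>x\}\le C(B+1)x^{-1/b}.
$$
Since $1/b>1$, integrating the minimum of this bound and $1$ gives $D\le CB^{1-\theta}$.

**Lower bound for $\theta>1$.** Let $L_0$ be constant. Let $L_1,\dots,L_N$ be independent, each equal to $0$ with probability $1/2$ and standard exponential otherwise. Let $\eta_N$ be an independent standard exponential variable, and define $\eta_{p-1}=L_p+\eta_p/2$. A Laplace transform calculation shows that every $\eta_p$ is standard exponential. It is also independent of $\mathcal G_p$.

Set $T=\eta_0/c_0$, with $c_0$ chosen below. Given $\mathcal G_p$, $T$ is a known shift of $\eta_p/(c_02^p)$. Its hazard is therefore at most $c_02^p$, and $W_p=\theta e^{-(\theta-1)\eta_p}$ on $\{T<1\}$. The number
$$
\beta=\theta\,E\big|e^{-(\theta-1)\eta_p}-e^{-(\theta-1)\eta_{p-1}}\big|>0
$$
depends only on $\theta$. Choose $c_0$ with $\theta e^{-c_0}\le\beta/2$. Then $E|dW_p|\ge\beta/2$. Lemma 1 and $\{\sum(dW_p)^2\}^{1/2}\ge N^{-1/2}\sum|dW_p|$ give $D\ge\beta\sqrt N/8$ for some binary $Y$. Take $N=\lfloor\log_2(B/c_0)\rfloor$.

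**Lower bound for $\theta<1$.** Let $N=\lfloor B/2\rfloor\ge5$. Let $J$ be uniform on $\{1,\dots,N\}$, let $\eta$ be an independent standard exponential variable, and set $T=(J+\eta)/B$. Take $L_0$ constant and $L_p=\mathbb 1(J=N+1-p)$. Then $\mathcal G_N$ determines $J$, and the hazard is at most $B$.

For a subject with $J=j$, consider $p=N+1-j$. At this step $J$ is revealed, so $S_p(T)=e^{-\eta}$. One step earlier, $J$ is conditionally uniform on $\{1,\dots,j\}$, so
$$
S_{p-1}(T)=\frac1j\sum_{i=1}^je^{-(j+\eta-i)}\le\frac{2e^{-\eta}}j .
$$
The event $\{J\ge N/2,\ \eta<1\}$ has probability at least $(1-e^{-1})/2$. On it, $T<1$ and $\max_p|dW_p|\ge\theta\{(N/4)^{1-\theta}-1\}$. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 3

**Correlations of the ranks.** Let $p\le q$. Given $\mathcal G_q$, both $V_p$ and $V_q$ are nondecreasing functions of $(-\tilde T,\xi)$ in lexicographic order. The events $\{V_p\le u\}$ and $\{V_q\le v\}$ are therefore conditionally nested, and
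$$
P(V_p\le u,V_q\le v)=E\min\{P(V_p\le u\mid\mathcal G_q),\,v\}.
$$
The conditional probability on the right is a martingale in $q$ with mean $u$. By Jensen's inequality, the expression is nonincreasing in $q\ge p$. Since $\min(x,v)\ge xv$ for $x\in[0,1]$, it is at least $uv$.

Let $w$ be monotone, continuous and square integrable on $(0,1)$, with $\sigma^2=\mathrm{Var}\,w(V_p)>0$. Put $Z_p=\{w(V_p)-Ew(V_p)\}/\sigma$ and $\rho_{pq}=E(Z_pZ_q)$. Hoeffding's covariance identity,
$$
\sigma^2\rho_{pq}=\iint\{P(V_p\le u,V_q\le v)-uv\}\,dw(u)\,dw(v),
$$
shows that
$$
1=\rho_{pp}\ge\rho_{p,p+1}\ge\dots\ge\rho_{pN}\ge0. \tag{7}
$$

**Upper bounds in (a).** We have $E(dZ_p)^2=2-2\rho_{p-1,p}$. By (7), the following sums telescope:
$$
\sum_{q>p}|E(dZ_p\,dZ_q)|\le\sum_{q>p}|E(Z_p\,dZ_q)|+\sum_{q>p}|E(Z_{p-1}dZ_q)|\le1+\rho_{p-1,p}.
$$
In the expansion of $E(\sum\varepsilon_p\,dZ_p)^2$, group each cross term with its smaller index. Each $p<N$ contributes at most $4$, and $p=N$ contributes at most $2$. By Cauchy–Schwarz,
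$$
\sum_p\big|E[Y\{w(V_p)-w(V_{p-1})\}]\big|\le\sqrt{4N-2}\;\sigma\,\mathrm{sd}(Y). \tag{8}
$$
For $w(v)=\theta v^{\theta-1}$ we have $\sigma=\sigma_\theta$, which proves the first bound.

By (7), $\sum_{q>p}(-1)^{q-p}\rho_{pq}\le0$. Hence $E\{\sum_{p=0}^N(-1)^pZ_p\}^2\le N+1$. If the effects alternate in sign, Cauchy–Schwarz gives $\sum|e_p|\le\sqrt{N+1}\,\sigma_\theta\,\mathrm{sd}(Y)$, which proves the second bound.

**Sharpness in (a).** Let $V_0$ be uniform, $T=1-V_0$ and $L_0$ constant. Let $L_p$ be the $p$th digit of $V_0$ in base $k$. Then $V_p$ is the fractional part of $k^pV_0$, which is within $1/k$ of the next digit divided by $k$. As $k\to\infty$, the vector $(V_0,\dots,V_N)$ therefore converges in law to independent uniforms. The marginals are fixed, so the products $Z_pZ_q$ are uniformly integrable, and $\rho_{pq}\to0$ for $p\ne q$.

For $Y=\sum_{p=1}^N(-1)^pdZ_p$, we get $D/\mathrm{sd}(Y)\ge\sigma_\theta\,\mathrm{sd}(Y)\to\sigma_\theta\sqrt{4N-2}$. For $Y=\sum_{p=0}^N(-1)^pZ_p$, we get $e_p/\mathrm{sd}(Y)\to(-1)^p\sigma_\theta/\sqrt{N+1}$. In both cases $Y=g(T)$ for a fixed function $g$. With potential outcomes $Y_t=g(t)$, every adjustment set is valid.

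**Upper bounds in (b).** Part (a) covers $\theta>1/2$. For $\theta\le1/2$, split $w(v)=\theta v^{\theta-1}$ into $w_1(v)=w(v\vee N^{-1})$ and $w_2=w-w_1\ge0$. Each $E\{Yw_2(V_p)\}$ lies in $[0,N^{-\theta}]$. Applying (8) to $w_1$,
$$
D\le N^{1-\theta}+\theta\sqrt N\Big(N^{1-2\theta}+\int_{1/N}^1v^{2\theta-2}dv\Big)^{1/2}.
$$
This has the stated orders.

**Lower bounds in (b).** Apply Lemma 1 to the digit construction, let $k\to\infty$ and keep only odd $p$. The supremum of $D$ is at least $\frac14E(\zeta_1+\dots+\zeta_n)^{1/2}$. Here $n=\lceil N/2\rceil$, and the $\zeta_j$ are independent copies of $\{w(V)-w(V')\}^2$, with $V,V'$ independent uniforms.

The expectation is at least $\sqrt n\,E\zeta_1^{1/2}$, which settles $\theta>1/2$. For $\theta\le1/2$, restricting to $V'\ge1/2$ shows that $P(\zeta_1>x)\ge cx^{-1/(2-2\theta)}$ for $x\ge1$.

If $\theta<1/2$, then $\max_j\zeta_j>n^{2-2\theta}$ with probability at least $1-e^{-c}$. This gives order $N^{1-\theta}$.

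If $\theta=1/2$, then $\sum_j(\zeta_j\wedge n)$ has mean $\mu\ge cn\log n$ and variance at most $n\mu=o(\mu^2)$. By Chebyshev's inequality, it exceeds $\mu/2$ with probability tending to one. This gives order $\sqrt{N\log N}$. ∎
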